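\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\B{\mathcal{B}}
\def\Hs{\mathcal{H}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{The Aliasing Floor in Quantitative MRI:\\
Balanced EPI and the Price of Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compressed sensing theory of Magnetic Resonance Fingerprinting asks for at least of the order of $p^2/\delta^2$ pulses to reach a restricted isometry constant $\delta$ at undersampling factor $p$. We study how far this can be reduced by the choice of $k$-space samples. For Gaussian flip angles, a constant repetition time and a compact box of tissue parameters with an unambiguous off-resonance range, we show that with high probability a reordering of the EPI shifts needs only $O(p/\delta)$ pulses, while every Cartesian pattern needs $\Omega((p/\delta)^{1-\omega})$. Here $\omega<1$ is explicit and tends to zero as the largest $T_1$ in the box grows. The same bounds hold for the worst case error of the non-iterative matched filter. For large $p$, a lower bound of this form holds for every excitation whose flip angles stay away from the multiples of $\pi$. It fails if long rests are allowed.
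\end{abstract}

\noindent\textbf{Index Terms:} compressed sensing, MRI, Bloch equations, discrepancy, analytic continuation.

\section{Introduction}

In \cite{DPVW}, Davies, Puy, Vandergheynst and Wiaux gave a compressed sensing account of Magnetic Resonance Fingerprinting (MRF) \cite{Ma}. It has three parts: (1) the tissue is persistently excited by $L$ random pulses; (2) each pulse is followed by a randomly shifted Echo-Planar Imaging (EPI) read out covering a fraction $1/p$ of $k$-space; and (3) the images are recovered by an iterated projection, BLIP, whose first step is the matched filter of \cite{Ma}. Their theorem, proved in \cite{DPVWlong}, gives the Restricted Isometry Property (RIP) with constant $\delta$ and probability $1-\eta$ when
\begin{equation}\label{eq:old}
\lambda^{-2}\ \ge\ C\,\delta^{-2}p^2 d_\B\log(N/\delta\eta).
\end{equation}
Here $N$ counts the voxels, $d_\B$ is the dimension of the response cone, and the flatness $\lambda$ of its chords satisfies $\lambda^{-2}\le L$.

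The factor $\delta^{-2}$ is the price of averaging the aliasing as though it were noise. One could try to cancel it instead, as interleaved schemes in dynamic imaging do \cite{UNFOLD}. For MRF, the closest work is that of Stolk and Sbrizzi \cite{SS}, whose error model and simulations indicate that random sampling and rough pulse trains can be poor choices for the matched filter. Sequences have also been optimized numerically against aliasing \cite{Jordan}. We know of no earlier proof of a better rate in $\delta$ than \eqref{eq:old} for this model, and of no lower bound on that rate covering all sampling patterns.

Here we give both. A balanced choice of shifts achieves $\delta=O(p/L)$. Since Bloch responses are analytic in only three parameters and there are $p^L$ sequences of shifts, one might hope for far more cancellation. We show that persistent excitation prevents it: for every pattern, $\delta$ and the matched filter error decay at most polynomially in $L$, with an exponent that tends to one as the range of $T_1$ widens. The obstruction is the transient that follows the initial inversion. We isolate it by continuing the aliasing analytically to $T_1=\infty$.

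\section{IR-SSFP responses}

\subsection{The response model}

Let $T_1\in[T_1^-,T_1^+]$ and $T_2\in[T_2^-,T_2^+]$, where $0<T_i^-<T_i^+<\infty$. The off-resonance $\delta f$ ranges over a compact interval, which may be a single point. In the coordinates
\[
\theta=(R_1,R_2,\nu)=(1/T_1,\,1/T_2,\,2\pi\,\delta f)
\]
the parameters form a box $\M$ of dimension two or three.

An excitation consists of flip angles $\alpha_t$ and repetition times $\tau_t\in[\tau_-,\tau_+]$, with $\tau_->0$. We use the single isochromat model of inversion recovery steady state free precession (IR-SSFP) \cite{Hargreaves,DPVWlong}:
\begin{equation}\label{eq:bloch}
m_0=-e_z,\qquad
m_{t+1}=Q(\alpha_{t+1})\bigl[D_tm_t+(1-e^{-\tau_tR_1})e_z\bigr].
\end{equation}
The matrix $Q(\alpha)$ rotates by $\alpha$ about the $x$ axis. The matrix $D_t$ rotates the transverse part $m^\perp=(m^x,m^y)$ by $\nu\tau_t$, multiplies it by $e^{-\tau_tR_2}$, and multiplies $m^z$ by $e^{-\tau_tR_1}$. The response, read midway between pulses, is
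\[
B_t(\theta)=e^{-(R_2-i\nu)\tau_t/2}\,(m_t^x+im_t^y),\qquad t=1,\dots,L.
\]
A voxel of density $\rho\ge0$ produces $\rho B(\theta)\in\C^L$. We write $\R_+\B$ for the closure of the set of these vectors. Differences of its elements are called chords.

\subsection{Identifying the parameters from the responses}

For the upper bound, different tissues must give different responses on average over the sequence.

\begin{Definition}
An excitation is \emph{$\kappa$-identifying} if, for all $\rho\ge\rho'\ge0$ and $\theta,\theta'\in\M$,
\[
\|\rho B(\theta)-\rho'B(\theta')\|^2\ \ge\ \kappa L\,\bigl(\rho-\rho'+\rho'|\theta-\theta'|\bigr)^2 .
\]
\end{Definition}

With $\kappa$ fixed, this is stronger than the flatness condition $\lambda=O(L^{-1/2})$ of \cite{DPVW}. We will prove it for Gaussian flip angles. The lower bound for arbitrary patterns does not use it.

\section{Aliasing in MRF imaging}

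\subsection{Two measures of aliasing}

An image sequence is a matrix $X\in(\R_+\B)^N\subset\C^{N\times L}$. We use the Frobenius norm for such matrices, and $\langle\cdot,\cdot\rangle$ is the real part of the inner product. Let $F$ be the unitary discrete Fourier transform and let $N=pM$ for an integer $p\ge2$. A \emph{Cartesian pattern} is any sequence of matrices $P(t)$, each selecting $M$ distinct frequencies. The normalized observation map $A$ acts on column $t$ by
\[
A_t=\sqrt p\,P(t)F .
\]
In EPI the frequencies are divided into $p$ interleaved classes of size $M$, and frame $t$ reads class $\zeta_t$. In random EPI the shifts $\zeta_t$ are independent and uniform.

Our first measure is the RIP constant $\delta$. It is the least number such that
\[
\bigl|\,\|AU\|^2-\|U\|^2\bigr|\le\delta\|U\|^2
\]
whenever every row of $U$ is a chord.

For the second, take noiseless data and run BLIP with exact projections and the step size $N/M$ recommended in \cite{DPVW}. Thus $X^{(0)}=0$, and $X^{(n+1)}$ is a point of $(\R_+\B)^N$ nearest to $X^{(n)}+A^*A(X-X^{(n)})$, with ties broken by any rule. The matched filter is $X^{(1)}$, and its worst case error is
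\[
\eps=\sup_{0\ne X\in(\R_+\B)^N}\|X^{(1)}-X\|/\|X\| .
\]

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $\M$, $\tau_\pm$ and, where these appear, $s$, $\sigma$ and $\eta$. They never depend on $L$, $p$, $N$ or the pattern.

\subsection{Balanced EPI}

Our construction keeps the pulses and the EPI read outs and changes only the shifts. It assigns frames to classes so that every class carries almost the same share of every product $B_t(\theta)\overline{B_t(\theta')}$.

\begin{Theorem}[RIP for balanced EPI]\label{th:upper}
For every $\kappa$-identifying excitation and every $p$, there are shifts $\zeta_1,\dots,\zeta_L$, independent of $N$, for which
\[
\delta\le\frac{Cp}{\kappa L}
\qquad\text{and}\qquad
\|X^{(n)}-X\|\le\Bigl(\frac{Cp}{\kappa L}\Bigr)^n\|X\|
\]
for all $X\in(\R_+\B)^N$ and $n\ge1$. In particular $\eps\le Cp/(\kappa L)$.
\end{Theorem}

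The proof uses the rounding method of Beck and Fiala \cite{BF} and B\'ar\'any and Grinberg \cite{BG}, together with the recursive splitting of Doerr and Srivastav \cite{DS}. Analyticity of the responses makes the rounding error independent of $L$.

\subsection{The aliasing floor}

For a rate $\gamma>0$, define
\begin{equation}\label{eq:omega}
\omega=\omega(\gamma)=\sqrt{\frac{1+\gamma T_1^-}{1+\gamma T_1^+}}\ <\ 1 .
\end{equation}
In our results, $\gamma$ is a lower bound on the rate at which the pulses would exhaust the magnetization if there were no longitudinal recovery. It does not depend on $T_1^+$, so $\omega\to0$ as $T_1^+\to\infty$.

\begin{Theorem}[Floor for persistent excitation]\label{th:lower}
Suppose that $|\sin\alpha_t|\ge s>0$ for all $t$. Put
\[
\gamma=\frac{s^2\,(1-e^{-2\tau_-/T_2^-})}{9\tau_+},
\qquad
p_0=\frac{4T_2^-\,e^{\tau_+/T_2^-}}{s^2\,\tau_-}.
\]
If $p\ge p_0$, then every Cartesian pattern satisfies
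\begin{equation}\label{eq:floor}
\min(\delta,\eps)\ \ge\ c\,p\,L^{-1/(1-\omega)} .
\end{equation}
The same holds when the $P(t)F$ are replaced by arbitrary $M\times N$ matrices with orthonormal rows.
\end{Theorem}

The pulses and the pattern may be optimized jointly here. Some persistence is necessary, however, because a conventional segmented scan with long rests goes below the floor.

\begin{Proposition}[Excitation with rests]\label{pr:rest}
Let $\tau_t=\tau$ for all $t$, and let the interval of $\delta f$ be shorter than $1/\tau$. For every $p$ and all $n\ge C$, there are flip angles and EPI shifts of length $L=n+p(2n+3)$ for which $\max(\delta,\eps)\le Ce^{-cL/p}$.
\end{Proposition}

\subsection{Random excitation}

We now take the excitation simulated in \cite{DPVW}. Both bounds apply to it, with no restriction on $p$.

\begin{Theorem}[Gaussian flip angles]\label{th:gauss}
Let $\tau_t=\tau$ for all $t$, and let the interval of $\delta f$ be shorter than $1/\tau$. Let the $\alpha_t$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and put
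\[
\gamma=\frac1{4\tau}\min\bigl\{\E\sin^2\alpha_1,\ 1-e^{-2\tau/T_2^+}\bigr\}.
\]
Fix $\eta\in(0,1)$. For each $L\ge C$, with probability at least $1-\eta$ over the flip angles, the following hold for all $p\ge2$ and all multiples $N$ of $p$.
\begin{enumerate}
\item[(a)] Balanced EPI has $\max(\delta,\eps)\le Cp/L$.
\item[(b)] Every Cartesian pattern, even one chosen with knowledge of the flip angles, has $\min(\delta,\eps)\ge c\,p\,L^{-1/(1-\omega)}$.
\item[(c)] If $p\le L$, random EPI has $\min(\delta,\eps)\ge c\sqrt{p/L}$ with probability at least $c$ over the shifts.
\end{enumerate}
\end{Theorem}

Thus the number of pulses needed for a small RIP constant $\delta$ lies between
\[
c\,(p/\delta)^{1-\omega}\qquad\text{and}\qquad C\,p/\delta .
\]
The factor $\delta^{-2}$ in \eqref{eq:old} is unavoidable for random shifts and becomes $\delta^{-1}$ for balanced ones. No power $\delta^{-\beta}$ with $\beta<1$ is valid for all boxes, even for $p=2$ and with constants depending on the box. The theorem also gives a precise sense in which iteration helps. For fixed $p$ and large $L$, any fixed number $n>1/(1-\omega)$ of BLIP steps with balanced EPI has a smaller worst case error than the matched filter has with any Cartesian pattern.

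\section{Proofs}

We will often use the following observation. On a fixed complex neighbourhood of $\M$ we have $\|D_t\|\le r_0<1$. By \eqref{eq:bloch}, the entire functions $m_t$ and $B_t$ are therefore bounded by $C$ there, whatever the flip angles and $t$. We write $G=A^*A-I$.

\subsection{Balancing the frames: proof of Theorem \ref{th:upper}}

Let $\Hs$ be the complex Sobolev space $H^3(\M)$. It is a Hilbert space, and it embeds in $C^1(\M)$ because $\dim\M\le3$. On its dual $\Hs^*$ consider the sesquilinear forms
\[
V_t(\ell,\ell')=\ell(B_t)\,\overline{\ell'(B_t)},
\]
measured in operator norm. The \emph{imbalance} of a sequence of shifts is
\[
\Lambda=\max_\zeta\Bigl\|\,p\sum_{t:\,\zeta_t=\zeta}V_t-\sum_{t=1}^LV_t\Bigr\| .
\]
The theorem follows from the next two lemmas.

\begin{Lemma}\label{le:balance}
For every excitation there are shifts with $\Lambda\le Cp$.
\end{Lemma}

\begin{proof}
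The $B_t$ are uniformly bounded on a product of Bernstein ellipses, so their tensor Chebyshev coefficients decay geometrically. Grouping terms by total degree gives $B_t=\sum_{n\ge0}H_{t,n}$. Here $H_{t,n}$ is a polynomial of degree at most $n$, and $\|H_{t,n}\|_\Hs\le Cr^n$ for a fixed $r<1$. Hence $V_t=\sum_nV_{t,n}$, where
\[
V_{t,n}(\ell,\ell')=\sum_{j+k=n}\ell(H_{t,j})\overline{\ell'(H_{t,k})},
\qquad \|V_{t,n}\|\le C(n+1)r^n .
\]
For a given $n$ these forms lie in a real vector space of dimension at most $2(n+1)^6$. Put $d_n=2(n+1)^7$.

We claim that for every $I\subset\{1,\dots,L\}$ and $q\in[0,1]$ there is $S\subset I$ with
\begin{equation}\label{eq:split}
\Bigl\|\sum_{t\in S}V_t-q\sum_{t\in I}V_t\Bigr\|\le\Gamma:=C\sum_{n\ge0}d_n(n+1)r^n<\infty .
\end{equation}
Choose $n_0$ with $d_{n_0}\ge L$, and let $y^{(n_0+1)}\in[0,1]^I$ be the constant vector $q$. For $n=n_0,\dots,0$ in turn, consider the polytope of $y\in[0,1]^I$ that retain the integral coordinates of $y^{(n+1)}$ and satisfy
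\[
\sum_{t\in I}(y_t-q)V_{t,j}=0\qquad(0\le j\le n).
\]
It contains $y^{(n+1)}$. Let $y^{(n)}$ be one of its vertices. The display amounts to at most $d_n$ real equations, so $y^{(n)}$ has at most $d_n$ fractional coordinates. Finally, round the fractional coordinates of $y^{(0)}$ to obtain the indicator of a set $S$.

For $n\le n_0$, the vectors $1_S$ and $y^{(n)}$ differ in at most $d_n$ places. Therefore
\[
\Bigl\|\sum_{t\in I}(1_S(t)-q)V_{t,n}\Bigr\|\le d_n\max_t\|V_{t,n}\|.
\]
For $n>n_0$ this holds because $|I|\le d_n$. Summing over $n$ proves \eqref{eq:split}.

Now start with all frames and all $p$ classes. Whenever a set $I$ of frames is assigned $j\ge2$ classes, split it by \eqref{eq:split} with $q=\lfloor j/2\rfloor/j$. Give $\lfloor j/2\rfloor$ classes to $S$ and the rest to $I\setminus S$. A part $I'$ that receives $j'$ classes satisfies
\[
\Bigl\|\frac1{j'}\sum_{t\in I'}V_t-\frac1j\sum_{t\in I}V_t\Bigr\|\le\frac\Gamma{j'} .
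\]
Going upwards from a single class, the values of $j'$ are at least $1,2,3,5,9,\dots$, since $j\ge\max(2,2j'-1)$. Their reciprocals sum to at most $3$, so $\Lambda\le3\Gamma p$.
\end{proof}

\begin{Lemma}\label{le:rip}
For a $\kappa$-identifying excitation and shifts of imbalance $\Lambda$, we have $\delta\le C\Lambda/(\kappa L)$, and each BLIP step multiplies the error by at most $C\Lambda/(\kappa L)$.
\end{Lemma}

\begin{proof}
Let the rows of $U$ be chords. Then $U_{i,t}=\ell_i(B_t)$, where $\ell_i(f)=\pm(\rho f(\theta)-\rho'f(\theta'))$ with $\rho\ge\rho'\ge0$. The embedding in $C^1$ gives $\|\ell_i\|\le C(\rho-\rho'+\rho'|\theta-\theta'|)$. Hence
\[
\sum_i\|\ell_i\|^2\le C\|U\|^2/(\kappa L).
\]
Put $\hat\ell_k=\sum_iF_{k,i}\ell_i$. Since $\Hs^*$ is a Hilbert space, $\sum_k\|\hat\ell_k\|^2=\sum_i\|\ell_i\|^2$. Define $\hat\ell'_k$ in the same way from a second matrix of chords $U'$, and let $\zeta(k)$ be the class of the frequency $k$. By Cauchy--Schwarz,
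\begin{equation}\label{eq:bilinear}
|\langle GU,U'\rangle|
\le\sum_k\Bigl|\Bigl(p\sum_{t:\,\zeta_t=\zeta(k)}V_t-\sum_tV_t\Bigr)(\hat\ell_k,\hat\ell_k')\Bigr|
\le\frac{C\Lambda}{\kappa L}\|U\|\,\|U'\| .
\end{equation}
Taking $U'=U$ bounds $\delta$. Next, $X^{(n+1)}$ is at least as close to $X+G(X-X^{(n)})$ as $X$ is. As in the usual analysis of projected gradient methods (see, e.g., \cite{ORS}), expanding the squares gives
\[
\|X^{(n+1)}-X\|^2\le2\,\langle G(X-X^{(n)}),\,X^{(n+1)}-X\rangle,
\]
and \eqref{eq:bilinear} applies.
\end{proof}

\subsection{Extrapolating to $T_1=\infty$: proof of Theorem \ref{th:lower}}
\label{sec:lower}

Both measures of aliasing control the energy distortion of a single image sequence,
\[
\Delta=\sup_{0\ne X\in(\R_+\B)^N}|\langle GX,X\rangle|/\|X\|^2 .
\]

\begin{Lemma}\label{le:Delta}
$\Delta\le\delta$ and $\Delta\le3\eps$.
\end{Lemma}

\begin{proof}
The first bound holds because $0\in\R_+\B$. For the second, $\hat X=X^{(1)}$ is a nearest point to $A^*AX$ in a cone. Hence $\|\hat X\|^2=\langle AX,A\hat X\rangle$, and $\|\hat X\|\ge\langle A^*AX,Z\rangle$ for every unit vector $Z$ of the cone. Taking $Z=X/\|X\|$ gives $\|AX\|^2\le(1+\eps)\|X\|^2$ throughout the cone. Applying this to $\hat X$ gives $\|\hat X\|\le\sqrt{1+\eps}\,\|AX\|$. If $\eps<1$, it follows that
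\[
\|AX\|^2\ge\frac{(1-\eps)^2}{1+\eps}\|X\|^2\ge(1-3\eps)\|X\|^2 .
\]
For $\eps\ge1$ the bound $\|AX\|^2\ge(1-3\eps)\|X\|^2$ is trivial.
\end{proof}

Let $[a,b]=[1/T_1^+,1/T_1^-]$. Let $\mathcal E_\gamma$ be the filled ellipse with foci $a,b$ and leftmost point $-\gamma$. The next lemma is the classical estimate behind stable extrapolation of analytic functions; compare \cite{DT}.

\begin{Lemma}\label{le:extra}
Suppose an entire function $g$ satisfies $|g|\le C\Delta L$ on $[a,b]$, $|g|\le CpL$ on $\mathcal E_\gamma$, and $|g(0)|\ge cp$. Then \eqref{eq:floor} holds with $\omega=\omega(\gamma)$.
\end{Lemma}

\begin{proof}
By Lemma \ref{le:Delta} it suffices to bound $\Delta$, and we may assume $\Delta\le p$. The map $v\mapsto\frac{a+b}2-\frac{b-a}4(v+v^{-1})$ sends the unit circle to $[a,b]$. For $y\ge0$ it sends the circle
\[
\log|v|=2\artanh\sqrt{(a+y)/(b+y)}
\]
to the ellipse with foci $a,b$ through $-y$. Hadamard's three circles theorem gives
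\[
|g(0)|\le CpL\,(\Delta/p)^{1-\omega'},\qquad
\omega'=\frac{\artanh\sqrt{a/b}}{\artanh\sqrt{(a+\gamma)/(b+\gamma)}} .
\]
Since $\artanh(x)/x$ increases, $\omega'\le\sqrt{a(b+\gamma)/(b(a+\gamma))}=\omega$. Thus $c\le CL(\Delta/p)^{1-\omega}$, as required.
\end{proof}

On part of $\mathcal E_\gamma$ we have $\Real R_1<0$, so longitudinal relaxation becomes growth. Persistent excitation overcomes this growth by moving magnetization into the transverse plane, where it decays.

\begin{Lemma}\label{le:contract}
If $D_*=\diag(E,E,1)$ with $0\le E<1$, then
\[
\|D_*Q(\alpha)D_*\|\le\exp\bigl(-\tfrac14(1-E^2)\sin^2\alpha\bigr).
\]
\end{Lemma}

\begin{proof}
The matrix is real, so it suffices to consider real vectors $v$. Adding the losses at the two applications of $D_*$ gives
\[
\|v\|^2-\|D_*Q(\alpha)D_*v\|^2\ge(1-E^2)\bigl[v_x^2+v_y^2+(Ev_y\cos\alpha-v_z\sin\alpha)^2\bigr].
\]
The form in $(v_y,v_z)$ has determinant $\sin^2\alpha$ and trace at most $2$. The bracket is therefore at least $\frac12\|v\|^2\sin^2\alpha$.
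\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take a unit vector $v$ with $\|A_1v\|^2=p$. Split its real and imaginary parts into positive and negative parts. The four resulting vectors have norms summing to at most $2$. So one of them, after normalization, is a nonnegative unit vector $\rho$ with $\|A_1\rho\|^2\ge p/4$. The weights $w_t=\|A_t\rho\|^2-1$ satisfy
\[
-1\le w_t\le p,\qquad w_1\ge p/4-1 .
\]
Fix $R_2=1/T_2^-$ and an admissible $\nu$. We check the hypotheses of Lemma \ref{le:extra} for the entire function
\[
g(R_1)=\sum_{t=1}^Lw_t\,e^{-\tau_tR_2}\bigl[(m_t^x)^2+(m_t^y)^2\bigr],
\]
which equals $\sum_tw_t|B_t|^2$ for real $R_1$.

\emph{On the interval.} The sequence $X_{i,t}=\rho_iB_t(\theta)$ belongs to the model and has $\langle GX,X\rangle=g(R_1)$. Hence $|g(R_1)|\le\Delta\|B(\theta)\|^2\le C\Delta L$.

\emph{On the ellipse.} Let $\Real R_1\ge-\gamma$, $E=e^{-\tau_-R_2}$ and $u=s^2(1-E^2)$. Then $D_t$ is the product of $D_*$ and a commuting matrix of norm at most $e^{\gamma\tau_+}=e^{u/9}$. By Lemma \ref{le:contract},
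\[
\|D_tQ(\alpha_t)D_{t-1}\|\le e^{2u/9-u/4}<1 .
\]
The source term in \eqref{eq:bloch} is bounded, so $\|m_t\|\le C$ for all $t$. Hence $|g|\le p\sum_t\|m_t\|^2\le CpL$.

\emph{At zero.} When $R_1=0$ the source term vanishes, and
\[
\|m_t\|^2-\|D_tm_t\|^2=2\sinh(\tau_tR_2)\,|B_t|^2,\qquad \|m_{t+1}\|=\|D_tm_t\| .
\]
Since $\|m_1\|=1$, summing gives $\sum_t|B_t|^2\le1/(2\tau_-R_2)$, whatever $L$ is. Also $|B_1|^2\ge s^2e^{-\tau_+R_2}$. For $p\ge p_0$ we conclude that
\[
g(0)\ \ge\ \frac p4|B_1|^2-\sum_t|B_t|^2\ \ge\ \frac p8\,s^2e^{-\tau_+R_2}. \qedhere
\]
\end{proof}

\subsection{Test patterns: proofs of Proposition \ref{pr:rest} and Theorem \ref{th:gauss}(a), (c)}

From now on $\tau_t=\tau$. Put $E_1=e^{-\tau R_1}$, $E_2=e^{-\tau R_2}$ and $\xi=e^{-(R_2-i\nu)\tau/2}$. Starting from the equilibrium $e_z$, the flip patterns $(\pi/2)$, $(\pi/2,0)$ and $(\pi,\pi/2)$ end with the responses
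\[
f_1=-i\xi,\qquad f_2=\xi^2f_1,\qquad f_3=(1-2E_1)f_1 .
\]

\begin{Lemma}\label{le:test}
There is $\kappa_0>0$ with the following property. If, for each $j=1,2,3$, at least $K$ frames satisfy $\|B_t-f_j\|_{C^1(\M)}\le\kappa_0$, then the excitation is $\kappa$-identifying with $\kappa L=\kappa_0^2K$.
\end{Lemma}

\begin{proof}
Consider the functionals
\[
\ell(f)=a_0f(\theta)+a_1\int_0^1\partial_vf\bigl(\theta'+y(\theta-\theta')\bigr)\,dy .
\]
Here $|a_0|+|a_1|=1$, $\theta,\theta'\in\M$, and $v$ is a unit vector parallel to $\M$ with $\theta-\theta'=|\theta-\theta'|v$. These parameters form a compact set, and $|\ell(f)|\le\|f\|_{C^1}$. The family contains every nonzero functional $\rho f(\theta)-\rho'f(\theta')$ with $\rho\ge\rho'\ge0$, divided by $\rho-\rho'+\rho'|\theta-\theta'|$.

We claim that no such $\ell$ annihilates $f_1,f_2,f_3$. Note that $f_1$ never vanishes. Also $\theta\mapsto(E_1,\xi^2)$ is an injective immersion, because the interval of $\delta f$ is shorter than $1/\tau$. If $\theta\ne\theta'$, then $\ell$ is a nonzero combination of two evaluations. Annihilation would force $E_1$ and $\xi^2$ to agree at the two points, which is impossible. If $\theta=\theta'$, the product rule would give $a_1\partial_vE_1=a_1\partial_v\xi^2=0$. Then $a_1=0$, and so $a_0=0$, which is also impossible.

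By compactness, $\max_j|\ell(f_j)|\ge2\kappa_0$ for some $\kappa_0>0$. Each $\ell$ then has $|\ell(B_t)|\ge\kappa_0$ in at least $K$ frames.
\end{proof}

A zero flip gives $m_{t+1}-e_z=D_t(m_t-e_z)$. After $n$ zero flips the state is therefore within $Cr_0^n$ of equilibrium, uniformly over the earlier flips and over a complex neighbourhood of $\M$. Cauchy's estimates give the same bound, with a larger constant, for derivatives of order at most three on $\M$.

\begin{proof}[Proof of Proposition \ref{pr:rest}]
Write $0^n$ for $n$ zero flips. Use $0^n$, which produces no signal, followed by $p$ copies of the block $(\pi/2,0^n,\pi,\pi/2,0^n)$. Read each copy with its own shift. Corresponding frames of two copies differ by at most $Cr_0^n$ in $\Hs$, so $\Lambda\le Cpnr_0^n$. For $n\ge C$, Lemma \ref{le:test} applies with $K=p$. Lemma \ref{le:rip} gives $\max(\delta,\eps)\le Cnr_0^n\le Ce^{-cL/p}$.
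\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}(a), (c)]
Pad each of the three test patterns in front with zeros, to a common, sufficiently large length. If a window of flips is close enough to the $j$th padded pattern, its last frame is within $\kappa_0$ of $f_j$ in $C^1$, whatever came before. Each of these three events has positive probability, and disjoint windows are independent. For $L\ge C$, each therefore occurs at least $cL$ times, except on an event of total probability at most $\eta/4$. Lemma \ref{le:test} gives $\kappa\ge c$, and (a) follows from Theorem \ref{th:upper}.

For (c), fix such flip angles and any $\theta$. Then $|B_t|\le C$ and $\|B\|^2\ge cL$. A constant image contains only the zero frequency, so
\[
\Delta\ge|W|/\|B\|^2,\qquad W=\sum_t(p1_{\{\zeta_t=0\}}-1)|B_t|^2 .
\]
The summands are independent, centred and bounded by $Cp$. The variance is $v=(p-1)\sum_t|B_t|^4\ge cpL$. For $p\le L$ we get $\E W^4\le3v^2+Cp^2v\le Cv^2$. By the Paley--Zygmund inequality, $W^2\ge v/2$ with probability at least $c$. Lemma \ref{le:Delta} completes the proof.
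\end{proof}

\subsection{The Gaussian transient: proof of Theorem \ref{th:gauss}(b)}

Gaussian flips can be arbitrarily small, so we need a new bound on the ellipse. Moreover, when $p$ is small no single frame need dominate the transient, so we also need a new bound at zero. We regard the flips as an infinite sequence and fix an admissible $\nu$.

\begin{Lemma}\label{le:moment}
For $\gamma$ as in Theorem \ref{th:gauss} and each admissible $R_2$, we have $\E\sup_{R_1\in\mathcal E_\gamma}\|m_t\|^2\le C$ for all $t$.
\end{Lemma}

\begin{proof}
Put $u=4\gamma\tau$ and $\vartheta=u/(2\E\sin^2\alpha_1)\le1/2$. Use the norm $\|v\|_*^2=(1-\vartheta)\|v^\perp\|^2+|v_z|^2$ on $\C^3$. Since $\E\sin\alpha_1\cos\alpha_1=0$,
\[
\E\|Q(\alpha_1)v\|_*^2=(1-\vartheta)|v_x|^2+(1-\vartheta+u/2)|v_y|^2+(1-u/2)|v_z|^2 .
\]
We have $1-\vartheta+u/2\le(1-\vartheta)(1+u)$ and $E_2^2\le1-u$. It follows that
\[
\E\|Q(\alpha_1)D_tv\|_*^2\le\max\bigl\{1-u^2,\ |E_1|^2(1-u/2)\bigr\}\,\|v\|_*^2 .
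\]
Because $e^{u/2}(1-u/2)<1$, the maximum is uniformly below one on a half-plane $\Real R_1\ge-\gamma'$ with $\gamma'>\gamma$. The flip $\alpha_{t+1}$ is independent of $m_t$, and the source term in \eqref{eq:bloch} is bounded there. Minkowski's inequality and induction give $\E\|m_t\|^2\le C$ on that half-plane. Finally, $\|m_t\|^2$ is subharmonic in $R_1$. Its supremum on $\mathcal E_\gamma$ is thus at most $C$ times its integral over the $(\gamma'-\gamma)$-neighbourhood of $\mathcal E_\gamma$. Taking expectations proves the lemma.
\end{proof}

The next lemma says that the transient can never be shared exactly among the classes. A dot denotes the bilinear product on $\C^2$.

\begin{Lemma}\label{le:rigid}
Almost surely the following holds for every bounded real sequence $w$ with $|w_t|\ge1$ for all $t$. The series
\[
\mathcal K_w(R_2,R_1',R_2')=\sum_{t\ge1}w_t\;m_t^\perp(0,R_2,\nu)\cdot m_t^\perp(R_1',R_2',\nu)
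\]
converges absolutely, and its sum is continuous and not identically zero on the admissible box of $(R_2,R_1',R_2')$.
\end{Lemma}

\begin{proof}
Each term is a polynomial in the corresponding variables $(E_2,E_1',E_2')$. Let these range over the open complex unit polydisc. The second factor is bounded on compact subsets, uniformly in $t$. For the first, Lemma \ref{le:contract} gives
\begin{equation}\label{eq:decay}
\|m_t\|\le\exp\Bigl(-\tfrac14(1-|E_2|^2)\sum_{j<t,\ j\text{ odd}}\sin^2\alpha_j\Bigr),
\end{equation}
which almost surely decays geometrically. The series therefore converges absolutely and locally uniformly in the polydisc. Suppose it vanishes on the admissible box. By the identity theorem it then vanishes at $E_2=E_2'=0$, for every $E_1'=x$ with $|x|<1$.

Put $c_t=\cos\alpha_t$, which is almost surely nonzero. Set $\Pi_t=c_1\cdots c_{t-1}$ for $t\ge1$ and $\Pi_t=-1$ for $t\le0$. The constant $\chi=-\E\log|c_1|$ is positive and finite, and almost surely $t^{-1}\log|\Pi_t|\to-\chi$.

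When the transverse factor is zero, \eqref{eq:bloch} gives $m_t=z_t(x)Q(\alpha_t)e_z$, where $z_1=1-2x$ and $z_{t+1}=xc_tz_t+1-x$. By induction,
\[
z_t(1)=-\Pi_t,\qquad z_t(x)=(1-x)\sum_{k\ge0}x^k\,\frac{\Pi_t}{\Pi_{t-k}}\quad(|x|<1).
\]
Our assumption is that $\sum_tw_t\sin^2\alpha_t\,z_t(1)z_t(x)=0$. The double series converges absolutely, since $|\Pi_t/\Pi_{t-k}|\le1$ and $\sum_{t\ge1}|\Pi_t|<\infty$. With $y_t=w_t\Pi_t^2\sin^2\alpha_t$, comparison of coefficients gives
\[
\sum_{t\ge1}y_t/\Pi_{t-k}=0\qquad(k\ge0).
\]
Subtract the equation for $k+1$ from that for $k$. The terms with $t\le k$ cancel, leaving
\[
2y_{k+1}+\sum_{j\ge2}\bigl(\Pi_j^{-1}-\Pi_{j-1}^{-1}\bigr)\,y_{k+j}=0 .
\]
The $j$th coefficient has modulus at most $2/|\Pi_j|$. Put $t=k+1$ and divide by $2\Pi_t^2c_t^2$. We obtain, for every $t\ge1$,
\begin{equation}\label{eq:tan}
\tan^2\alpha_t\le\|w\|_\infty\sum_{i\ge0}\frac{(c_{t+1}\cdots c_{t+i})^2}{|\Pi_{i+2}|}
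\le\|w\|_\infty\,Y\,Z_t,
\end{equation}
where
\[
Y=\sup_{i\ge0}\frac{e^{-3\chi i/2}}{|\Pi_{i+2}|},\qquad
Z_t=\sum_{i\ge0}e^{3\chi i/2}(c_{t+1}\cdots c_{t+i})^2 .
\]
The strong law of large numbers shows that $Y$ and all the $Z_t$ are almost surely finite. The sequence $\tan^2\alpha_t/Z_t$ is stationary and ergodic, being a fixed function of the shifts of an i.i.d.\ sequence. Its law is unbounded, because $Z_t$ is independent of $\alpha_t$. So the sequence is almost surely unbounded, contradicting \eqref{eq:tan}. None of the excluded null sets depends on $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gauss}(b)]
Choose $s>0$ such that $|\sin\alpha_1|\ge s$ except with probability $\eta/4$. Let $p_0$ be as in Theorem \ref{th:lower}.

\emph{Choice of the event.} For an integer $2\le p<p_0$, the set $\{-1,p-1\}^{\mathbb N}$ is compact. By absolute convergence, $w\mapsto\mathcal K_w$ is continuous on it at each parameter value. Fix a dense sequence $\psi_1,\psi_2,\dots$ of admissible triples $(R_2,R_1',R_2')$. By Lemma \ref{le:rigid} and compactness, the quantity
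\[
\min_{2\le p<p_0}\ \min_{w\in\{-1,p-1\}^{\mathbb N}}\ \max_{j\le J}|\mathcal K_w(\psi_j)|
\]
is almost surely positive for all large $J$. It is nondecreasing in $J$. Hence there are deterministic $J$ and $c_*>0$ for which it is at least $2c_*$, except with probability $\eta/8$.

Let $\mathcal K_w^L$ be the sum of the first $L$ terms. By \eqref{eq:decay}, the tails at $\psi_1,\dots,\psi_J$ tend to zero almost surely, uniformly in these $w$. So for $L\ge C$, except with probability $\eta/4$,
\begin{equation}\label{eq:finite}
\max_{j\le J}|\mathcal K^L_w(\psi_j)|\ge c_*\qquad\text{for all these $p$ and $w$.}
\end{equation}
Lemma \ref{le:moment} and Markov's inequality also give, except with probability $\eta/4$,
\begin{equation}\label{eq:ellipse}
\sum_{t=1}^L\sup_{R_1\in\mathcal E_\gamma}\|m_t\|^2\le CL
\end{equation}
simultaneously for $R_2=1/T_2^-$ and for the values of $R_2$ in $\psi_1,\dots,\psi_J$. These events concern only the flip angles. Together with the event used in (a) and (c), they hold with probability at least $1-\eta$. Assume that they do, and take any Cartesian pattern.

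\emph{The case $p\ge p_0$.} Use the function $g$ of Section \ref{sec:lower}. Its bound on $[a,b]$ holds for all flips, and its bound at zero uses only $|\sin\alpha_1|\ge s$. Its bound on $\mathcal E_\gamma$ now follows from \eqref{eq:ellipse}. Lemma \ref{le:extra} applies.

\emph{The case $p<p_0$.} Let $w_t=p-1$ if frame $t\le L$ samples the zero frequency, and $w_t=-1$ otherwise. Given $\theta,\theta'\in\M$, form a random $X$ whose rows are independently $B(\theta)$ or $B(\theta')$ with equal probabilities. Each matrix $A_t^*A_t-I$ has zero diagonal, so
\[
\E\langle GX,X\rangle=\langle G\,\E X,\E X\rangle=\frac N4\sum_{t=1}^Lw_t\,|B_t(\theta)+B_t(\theta')|^2 .
\]
The left side has modulus at most $C\Delta NL$. Using this for the pairs $(\theta,\theta')$, $(\theta,\theta)$ and $(\theta',\theta')$ gives
\[
\Bigl|\sum_{t=1}^Lw_t\Real B_t(\theta)\overline{B_t(\theta')}\Bigr|\le C\Delta L .
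\]
When both points have off-resonance coordinate $\nu$, the real part equals $\sqrt{E_2E_2'}\;m_t^\perp(\theta)\cdot m_t^\perp(\theta')$. Take the triple $\psi_j=(R_2,R_1',R_2')$ supplied by \eqref{eq:finite}, and set
\[
g(R_1)=\sum_{t=1}^Lw_t\;m_t^\perp(R_1,R_2,\nu)\cdot m_t^\perp(R_1',R_2',\nu).
\]
We have just shown that $|g|\le C\Delta L$ on $[a,b]$. By \eqref{eq:ellipse} and Cauchy--Schwarz, $|g|\le CpL$ on $\mathcal E_\gamma$. Finally, $|g(0)|\ge c_*\ge(c_*/p_0)\,p$. Lemma \ref{le:extra} completes the proof.
\end{proof}

\section{Conclusions}

We have bounded from both sides the aliasing that the choice of $k$-space samples can remove in MRF. For Gaussian excitation, balancing the EPI shifts lowers the RIP constant and the matched filter error to $O(p/L)$, whereas random shifts leave order $\sqrt{p/L}$ or more with constant probability. No Cartesian pattern achieves a better power of $L$ on all parameter boxes. The limit comes from the persistence of the excitation, and it disappears when the tissue is allowed to rest.

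We have not determined the exact exponent for a fixed box, and the gap can be appreciable. For example, $\sigma=10^\circ$, $\tau=10$\,ms, $T_1\in[0.1,5]$\,s and $T_2\le0.6$\,s give $\omega\approx0.48$. Our bounds concern the worst case image, noiseless data and the continuous response manifold. The constants in Theorem \ref{th:gauss} come partly from compactness and rare events, so the gain from balancing at clinical sequence lengths remains to be measured.

\end{document}
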